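# Semidefinite relaxations for clustering with unknown covariance: a cubic threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

For a balanced mixture of two Gaussians in $\mathbb R^d$ with a common unknown covariance, maximum likelihood clustering is a Max-Cut program. Up to logarithmic factors, the program needs $d$ samples and a spectral algorithm needs $d^2$. We prove that, at polylogarithmic signal-to-noise ratio, the threshold for semidefinite relaxations of the program is $d^3$. For $d^{1+\varepsilon}\le n\le d^{3-\varepsilon}$, every maximizer of every relaxation of size at most $\exp(d^{\varepsilon/24})$ is asymptotically uncorrelated with the labels, and hyperplane rounding is no better than guessing. With $\tilde\Omega(d^3)$ samples, the degree-six Sum-of-Squares relaxation clusters consistently. We also determine the value of the best polynomial-size relaxation on pure noise. It is a step function of $\log n/\log d$ that drops at $3,5,7,\dots$, with heights given by Gauss–Hermite quadrature. An analogous formula holds for every convex piecewise linear projection pursuit index.

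## 1 Introduction

Relaxing maximum likelihood to a semidefinite program (SDP) is a standard route to efficient estimators. This paper determines how far that route leads in clustering with unknown covariance.

Let $(x_i,y_i^\star)_{i=1}^n$ be i.i.d. with

$$\mathbb P(y_i^\star=\pm1)=1/2,\qquad x_i\mid y_i^\star\sim N(y_i^\star\mu^\star,\Sigma^\star),\tag{1}$$

and set $\mathrm{SNR}=\mu^{\star\top}\Sigma^{\star-1}\mu^\star$. Only $X=(x_1,\dots,x_n)^\top$ is observed. Davis, Díaz and Wang [1] showed that the maximum likelihood labels solve

$$\max_{y\in\{\pm1\}^n}y^\top Hy,\tag{2}$$

where $H$ is the orthogonal projection onto $\mathrm{Range}(X)$. As $\mathrm{SNR}\to\infty$, this program attains the Bayes error exponent with $n=\tilde\Omega(d)$, and their spectral algorithm does so with $n=\tilde\Omega(d^2)$. They conjectured that no efficient algorithm improves on $d^2$.

Part of their evidence concerns the Sum-of-Squares (SoS) relaxations of (2). Using [2], they found a maximizer independent of the labels when $n\le d^{3/2-\varepsilon}$. They expected this to persist up to $d^2$, and they left open whether all maximizers are uninformative. We study the following question.

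> *How many samples does the best semidefinite relaxation of (2) need, and what do its solutions look like with fewer?*

We allow any relaxation whose feasible set is fixed before the data are seen.

- (**A cubic threshold**) For polylogarithmic SNR and $d^{1+\varepsilon}\le n\le d^{3-\varepsilon}$, every maximizer of every relaxation of size $\exp(d^{\varepsilon/24})$ has Frobenius norm $o(n)$. It is therefore uncorrelated with every labeling. This includes the range above $d^2$, where clustering itself is easy.
- (**A matching upper bound**) With $n=\tilde\Omega(d^3)$, every maximizer of the degree-six SoS relaxation is close to $y^\star y^{\star\top}$.
- (**Exact values**) On Gaussian noise, the optimum of (2) is about $(2/\pi)n$. The best polynomial-size relaxation has value about $n$ until $n\approx d^3$, then $\frac{3+\sqrt3}{6}n$ until $n\approx d^5$, and so on. We find every step.
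- (**General indices**) For projection pursuit with a convex piecewise linear index $f$ and $n=d^\alpha$, where $\alpha>1$ is not an integer, the best relaxation's value is the least Gaussian mean of a polynomial of degree at most $2\lfloor\alpha\rfloor$ lying above $f$.

| Method | Sample size | Outcome |
|---|---|---|
| Max-Cut program [1] | $\tilde\Omega(d)$ | consistent; exponential time |
| Spectral algorithm [1] | $\tilde\Omega(d^2)$ | consistent |
| Any polynomial-size relaxation of (2) (Theorem 2.2) | between $\tilde\omega(d)$ and $\tilde o(d^3)$ | all maximizers uncorrelated with $y^\star$ |
| Degree-six relaxation of (2) (Theorem 2.3) | $\tilde\Omega(d^3)$ | consistent |

*Table 1: Comparison when the SNR diverges at most polylogarithmically.*

The lower bounds are unconditional, but they do not prove the conjecture of [1] for all efficient algorithms. Nor do they exclude recovering the labels by other post-processing of an exact maximizer, such as taking its leading eigenvector. Section 2.2 explains this distinction.

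### Additional related work

Low-degree and SoS evidence for the quadratic barrier appears in [3, 4]. Lattice methods beat that barrier when the noise is zero or exponentially small [5, 6].

Size lower bounds for general SDPs were proved in [7] and recently made exponential [8, 9, 10]. Our positivity lemma (Lemma 4.2) belongs to this line of work. We prove the form we need, and claim no novelty for passing from low-degree squares to general lifts. We construct feasible points by pseudocalibration [11, 12], which [13] applied to arbitrary linear programs on random instances.

Planting a moment-matched law in a hidden direction, including Gauss–Hermite laws, comes from [14]. Using such a planting against certification follows [15]. Our upper bounds use matrix concentration as in [16], and Lemma 3.3 is a classical one-sided approximation argument [17]. The contributions here are the cubic threshold, the description of all maximizers, and the exact values.

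### Outline

Section 2 establishes the cubic threshold. Section 3 gives the exact values. Section 4 presents the lower bound behind both, and Section 5 lists open problems. Proofs are in the appendices.

### Notation

The letters $c,C$ denote positive constants that may change between lines. Tildes on $\Omega,o,\omega$ hide logarithmic factors. Limits are taken as $d\to\infty$, and $g\sim N(0,1)$. For matrices, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. For matrix-valued functions of a standard Gaussian vector, $\langle\Lambda,B\rangle=\mathbb E\operatorname{tr}(\Lambda^\top B)$ and $\|\Lambda\|_p=(\mathbb E\|\Lambda\|_F^p)^{1/p}$. We write $\Lambda_-\succeq0$ for the negative part of a symmetric matrix. The misclassification rate is $\mathcal R(y,y^\star)=\frac12-\frac1{2n}|\langle y,y^\star\rangle|$.

## 2 Relaxations of the Max-Cut program: a cubic threshold

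### 2.1 Relaxations and the canonical form

Let $\mathcal C$ be the convex hull of $\{yy^\top:y\in\{\pm1\}^n\}$. A *pseudoexpectation* $\tilde{\mathbb E}$ of degree $\ell$ is a linear functional on polynomials of degree at most $\ell$, modulo $y_i^2=1$. It maps $1$ to $1$ and is nonnegative on squares of polynomials of degree at most $\ell/2$. The resulting matrices $\tilde{\mathbb E}\,yy^\top$ form the SoS relaxation $\mathcal S_\ell$. In particular, $\mathcal S_2=\{Y\succeq0:\operatorname{diag}Y=\mathbf 1\}$.

**Definition 2.1.** A set has *size at most $r$* if it is an affine image of an affine slice of the cone of $r\times r$ positive semidefinite matrices. A *Max-Cut relaxation of size $r$* is a compact set $\mathcal K$ of size at most $r$ with $\mathcal C\subseteq\mathcal K\subseteq\mathcal S_2$. We always take $r\ge n$.

The set $\mathcal K$ may depend on $n$, $d$ and SNR, and need not be symmetric or efficiently constructible. Intersecting with $\mathcal S_2$ adds only $n$ to the size, so the second inclusion is a normalization. The set $\mathcal S_\ell$ has size at most $(n+1)^{\ell/2}$.

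The relaxed estimator maximizes $\langle H,Y\rangle$ over $\mathcal K$. *Hyperplane rounding* [18] then draws $\zeta\sim N(0,Y)$ and returns $\operatorname{sgn}\zeta$.

The matrix $H$ is invariant under invertible linear maps of the samples. As in [1], we may therefore assume

$$X=\big(\sqrt{1-\sigma^2}\,y^\star+\sigma g_1,\ g_2,\dots,g_d\big),\qquad\sigma^2=\frac1{1+\mathrm{SNR}},\tag{3}$$

where the $g_j\sim N(0,I_n)$ are independent of each other and of $y^\star$.

### 2.2 Below the threshold

**Theorem 2.2 (All maximizers are uninformative).** Consider Model (1) and a Max-Cut relaxation $\mathcal K$ of size $r$. Suppose that

$$\Delta:=\sqrt{\frac dn}+\Big(\frac{n\log^{12}r}{d^3}\Big)^{1/15}\to0.$$

There are a universal constant $C$ and a random $Y^0\in\mathcal K$, independent of $y^\star$, such that the following hold with probability $1-o(1)$.

1. $\langle H,Y^0\rangle\ge(1-C\Delta)n$.
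2. Every $Y\in\mathcal K$ with $\langle H,Y\rangle\ge\langle H,Y^0\rangle$, and in particular every maximizer, satisfies

$$\frac{\|Y\|_F}{n}\le C\sqrt{(1+\mathrm{SNR})\Delta},\qquad\mathbb E_\zeta\,\mathcal R(\operatorname{sgn}\zeta,y^\star)\ge\frac12-C\big((1+\mathrm{SNR})\Delta\big)^{1/4}.$$

Both error terms vanish when $d^{1+\varepsilon}\le n\le d^{3-\varepsilon}$, $r\le\exp(d^{\varepsilon/24})$ and $\mathrm{SNR}\le d^{\varepsilon/40}$. For polynomial size and polylogarithmic SNR, they vanish up to logarithmic factors from both ends of the range $d\ll n\ll d^3$.

In these regimes, $\langle Y,yy^\top\rangle=o(n^2)$ for every maximizer $Y$ and every labeling $y$. Moreover, $Y^0$ has a larger objective than every cut, because cuts have Frobenius norm $n$.

The experiments in [1] round the exact maximizer over $\mathcal S_2$ by its leading eigenvector, and they succeed near $n=d^2$. This is consistent with Theorem 2.2. Part 2 says that this eigenvector carries a vanishing share of the trace. Part 1 says that no rounding rule can succeed on all solutions within a factor $1-C\Delta$ of optimal.

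We now sketch the proof, which is in Appendix C.1. A Rademacher variable has fourth moment $1$ instead of $3$, and the spectral algorithm detects this with $d^2$ samples. A small amount of distant mass removes the discrepancy. For $\eta\in(0,1)$, let $\nu_\eta$ be the symmetric law with

$$t^2=\begin{cases}1-\eta&\text{with probability }2/(2+\eta^2),\\1+2/\eta&\text{with probability }\eta^2/(2+\eta^2).\end{cases}\tag{4}$$

Then $\mathbb Et^2=1$ and $\mathbb Et^4=3$, so $\nu_\eta$ shares five moments with $N(0,1)$. Yet $\mathbb E|t|\ge1-\eta$, so the objective of (2) can barely tell $\nu_\eta$ from the Rademacher law.

A valid relaxation must give a high value to data with a projection distributed as $\nu_\eta$. Below $d^3$ samples, it is forced to give a high value to pure noise as well. The noise columns $g_2,\dots,g_d$ thus produce a feasible point of value $(1-C\Delta)n$. The true labels fall short of $n$ by about $\sigma^2n$. We show that a point which overfits beyond that level has small Frobenius norm.

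### 2.3 Above the threshold

**Theorem 2.3 (Degree six suffices).** Consider Model (1) with $\mathrm{SNR}\to\infty$ and $n/(d^3\log^4n)\to\infty$. Every maximizer $Y$ of $\langle H,\cdot\rangle$ over $\mathcal S_6$ satisfies

$$\frac{\langle Y,y^\star y^{\star\top}\rangle}{n^2}\ge1-O_{\mathbb P}\bigg(\frac1{\mathrm{SNR}}+\sqrt{\frac{d^3\log^4n}{n}}\bigg).$$

Hyperplane rounding of $Y$ has misclassification rate $o_{\mathbb P}(1)$.

The proof in Appendix C.2 uses sixth moments to exclude the distant mass in (4).

## 3 The value of the best relaxation

In this section $X$ has i.i.d. $N(0,1)$ entries.

### 3.1 Max-Cut and Gauss–Hermite quadrature

Let $\gamma_m$ be the $m$-point Gauss–Hermite law. It is supported on the roots of the $m$-th Hermite polynomial and shares $2m-1$ moments with $N(0,1)$. Put $\beta_m=\int|t|\,d\gamma_m$.

**Theorem 3.1 (Exact Max-Cut values).** Fix an even integer $m\ge2$.

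1. If $n/d\to\infty$ and $\log r=o\big((d^{m+1}/n)^{1/(4m+4)}\big)$, then every Max-Cut relaxation of size $r$ satisfies
$$\max_{Y\in\mathcal K}\langle H,Y\rangle/n\ge\beta_m^2-o_{\mathbb P}(1).$$
2. For every $\varepsilon>0$ there is a constant $\ell$ such that, if $n/(d^{m-1}\log^mn)\to\infty$, then with probability $1-o(1)$,
$$\max_{Y\in\mathcal S_\ell}\langle H,Y\rangle/n\le\beta_m^2+\varepsilon.$$

| Range of $\log n/\log d$ | $(1,3)$ | $(3,5)$ | $(5,7)$ | $\to\infty$ |
|---|---|---|---|---|
| Best value divided by $n$ | $1$ | $(3+\sqrt3)/6\approx0.789$ | $\approx0.733$ | $2/\pi\approx0.637$ |

*Table 2: The first steps in Theorem 3.1.*

For example, the test in [1] rests on the fact that (2) is at most $(2/\pi+0.1)n$ under the null. This fact holds once $n=\tilde\Omega(d)$. A polynomial-size relaxation can certify it only from $n\approx d^5$.

### 3.2 General projection pursuit

Let $f(t)=\max_{a\in\mathcal A}\{at-\phi(a)\}$ with $\mathcal A\subset\mathbb R$ finite. Let $A\ge1$ bound all $|a|$ and $|\phi(a)|$. Maximizing $\frac1n\sum_if(\langle x_i,u\rangle)$ over unit vectors $u$ is a linear optimization over the points

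$$\Big(yu^\top,\ \sum_i\phi(y_i)\Big),\qquad y\in\mathcal A^n,\ \|u\|=1.$$

A *relaxation of $f$* is a set $\mathcal K$ containing these points. Its size is as in Definition 2.1, again with $r\ge n$, and its value is

$$\mathrm{val}_{\mathcal K}(X)=\sup_{(Z,z)\in\mathcal K}\big(\langle X,Z\rangle-z\big)/n.$$

For an integer $q\ge1$, define

$$\omega_q(f)=\inf\{\mathbb E\,Q(g):\ Q\text{ a polynomial},\ \deg Q\le2q,\ Q\ge f\text{ on }\mathbb R\}.$$

**Theorem 3.2 (Exact values for a general index).** Fix $f$ and $q\ge1$.

1. If $n/d\to\infty$ and $\log r=o\big((d^{q+1}/n)^{1/(4q+4)}\big)$, then every relaxation of $f$ of size $r$ has value at least $\omega_q(f)-o_{\mathbb P}(1)$.
2. If $n/(d^q\log^{q+1}n)\to\infty$, then an SoS relaxation of degree $2q+2$ has value at most $\omega_q(f)+o_{\mathbb P}(1)$.

Subtracting $\lambda t^2$ from $f$ lowers $\omega_q$ by $\lambda$. It lowers the objective by $\lambda+o_{\mathbb P}(1)$, uniformly in $u$. The theorem therefore also describes nonconvex indices such as $-(|t|-1)^2$.

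The next lemma links the two theorems and explains why the Max-Cut value drops only at odd exponents.

**Lemma 3.3.** For even $m\ge2$, we have $\omega_{m-1}(|\cdot|)=\omega_m(|\cdot|)=\beta_m$. Both infima are attained by an even polynomial of degree at most $2m-2$.

Appendix D proves these three results.

## 4 A lower bound for arbitrary relaxations

All our lower bounds come from the following statement.

**Proposition 4.1.** There are universal constants $c,C>0$ with the following property. Let $X$ be standard Gaussian, with $n\ge d\ge3$. Let $\nu$ be a finitely supported law on $[-M,M]$ whose first $k-1\ge2$ moments are those of $N(0,1)$. Suppose that $\tau\in(0,1]$ and

$$\log r\le c\,\tau^{3/4}M^{-1}\big(d^{k/2}/n\big)^{1/(2k)}.\tag{5}$$

1. Any relaxation $\mathcal K$ of $f$ of size $r$ satisfies, with probability at least $1-e^{-d/2}$,
$$\mathrm{val}_{\mathcal K}(X)\ge\int f\,d\nu-CA\big(\tau+\sqrt{d/n}\big).$$
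2. Any Max-Cut relaxation $\mathcal K$ of size $r$ satisfies, with probability at least $1-2e^{-d/2}$,
$$\max_{Y\in\mathcal K}\frac{\langle H,Y\rangle}n\ge\Big(\int|t|\,d\nu\Big)^2-C\big(\tau+\sqrt{d/n}\big).$$

We build a feasible point as a polynomial in $X$, and two lemmas show that it is almost positive semidefinite. Let $\mathsf P_s\psi(x)=\mathbb E\,\psi(e^{-s}x+\sqrt{1-e^{-2s}}\,G)$ be the Ornstein–Uhlenbeck semigroup, where $G$ is standard Gaussian.

**Lemma 4.2 (Positivity after smoothing).** Let $\Lambda$ be a symmetric $r\times r$ matrix polynomial. Suppose that $\langle\Lambda,\Psi\Psi^\top\rangle\ge0$ for every matrix polynomial $\Psi$ of degree at most $D$. For $s>0$, an integer $J\ge1$ and $p=2\coth s$,

$$\|(\mathsf P_{Js}\Lambda)_-\|_2\le\big(2^{-J/2}+7\sqrt r\,e^{-sD}\big)\|\Lambda\|_p.$$

The second lemma concerns an auxiliary planted model. Draw $\theta=(u,t)$, with $u$ uniform on $\{\pm d^{-1/2}\}^d$ and $t\sim\nu^{\otimes n}$ independent. Set $X'=tu^\top+G(I-uu^\top)$, where $G$ is an independent standard Gaussian matrix.

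**Lemma 4.3 (Conditional low-degree bound).** Let $\nu,M,k$ be as in Proposition 4.1. If $\psi$ lies in the $j$-th Hermite chaos of $\mathbb R^{n\times d}$, with $j\ge1$, then

$$\mathbb E_\theta\big(\mathbb E[\psi(X')\mid\theta]\big)^2\le\Big(8(M+1)^2(n+1)^{1/k}\sqrt{j/d}\Big)^j\|\psi\|_2^2.$$

Conditioning on all of $\theta$ is necessary because a relaxation may lift the labels in an arbitrary way. Appendix B contains the proofs.

## 5 Discussions

For Model (1) at polylogarithmic SNR, maximum likelihood needs about $d$ samples, the spectral algorithm about $d^2$, and the best small semidefinite relaxation of maximum likelihood about $d^3$. The extra factor comes from the objective: it is nearly blind to the distant mass in (4), so a certificate must reach the sixth moment.

Several questions remain. Our exponents in the size and SNR conditions are not optimized, and the threshold at polynomially large SNR is undetermined. We have not treated data-dependent constraints or the multi-class $k$-means program of [1]. Lemma 4.3 also suggests that the values in Table 2 bound all polynomial-time certificates, which we leave as a conjecture.

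## Appendix A: Standard facts and a sampling lemma

We use the following facts.

**(F1) Hypercontractivity [19].** For Hilbert-space-valued $\psi$, we have $\|\mathsf P_s\psi\|_{1+e^{2s}}\le\|\psi\|_2$. The vector case follows from the scalar case because $|\mathsf P_s\psi|\le\mathsf P_s|\psi|$. If $\deg\psi\le j$, it follows that $\|\psi\|_p\le(p-1)^{j/2}\|\psi\|_2$ for $p\ge2$, and that $\|\psi\|_2\le3^j\|\psi\|_1$.

**(F2) Gaussian concentration [20].** An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$. It falls below its mean by $Lz$ with probability at most $e^{-z^2/2}$. A standard Gaussian $n\times d$ matrix has $\|X\|_{\rm op}\le\sqrt n+2\sqrt d$ with probability at least $1-e^{-d/2}$.

**(F3) Covariance estimation [20, Theorems 5.39 and 5.45].** Under (3) with $n\ge d$, the matrix $\widehat\Sigma=X^\top X/n$ satisfies $\mathbb E\|\widehat\Sigma-I\|_{\rm op}\le C\sqrt{d/n}$. For i.i.d. isotropic vectors $\Phi_i$ of dimension at most $n$, the singular values of the matrix with rows $\Phi_i/\sqrt n$ are all within $O_{\mathbb P}\big(\sqrt{\mathbb E\max_i\|\Phi_i\|^2\log n/n}\big)$ of $1$.

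**(F4)** A nonnegative univariate polynomial of degree at most $2q$ is a sum of squares of polynomials of degree at most $q$.

**Lemma A.1.** Consider (3) with $\sigma\in(0,1]$, and let $x$ be a fresh sample. Fix $q$ and suppose that $n/(d^q\log^{q+1}n)\to\infty$. There is $\kappa=O_{\mathbb P}\big(\sqrt{d^q\log^{q+1}n/n}\big)$ such that

$$\Big|\frac1n\sum_iS(x_i)-\mathbb E_xS(x)\Big|\le\kappa\,\mathbb E_xS(x)$$

for every sum of squares $S$ of degree at most $2q$. In particular, $\|\widehat\Sigma-I\|_{\rm op}\le\kappa$.

*Proof.* Let $\Phi(x)$ list an orthonormal basis of the polynomials of degree at most $q$ under the law of $x$. Then $\mathbb E\|\Phi\|^2\le(d+1)^q$. Apply (F1) to $\|\Phi\|^2$ under each Gaussian component, with $p=\log n$. This gives

$$\mathbb E\max_i\|\Phi(x_i)\|^2\le n^{1/p}\big(\mathbb E\|\Phi\|^{2p}\big)^{1/p}\le Cd^q\log^qn.$$

By (F3), $\kappa=\|\frac1n\sum_i\Phi(x_i)\Phi(x_i)^\top-I\|_{\rm op}$ has the stated order, and it bounds the relative error for every square. ∎

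Suppose that $v$ is linear in the variables of a pseudoexpectation of degree at least $2q$, and that $Q\ge0$ has degree at most $2q$. By (F4) and positivity of the moment matrix, $x\mapsto\tilde{\mathbb E}\,Q(\langle x,v\rangle)$ is a sum of squares. Lemma A.1 applies to it even when $v$ and $\tilde{\mathbb E}$ depend on the data.

## Appendix B: Proofs of Section 4

### B.1 Proof of Lemma 4.2

**Step 1: A variance inequality.** Let $b\succeq0$ be a random matrix with finite fourth moment, and let $R=\mathbb Eb^2-(\mathbb Eb)^2$. We claim that

$$\|R\|_F^2\le\tfrac12\,\mathbb E\|b^2\|_F^2.\tag{6}$$

Since $0\preceq R\preceq\mathbb Eb^2$, we have $\|R\|_F^2\le\operatorname{tr}(R\,\mathbb Eb^2)\le\|\mathbb Eb^2\|_F^2$. Also, $R\preceq\mathbb E(b-b')^2$ for every fixed symmetric $b'$. Taking $b'$ to be an independent copy of $b$ and symmetrizing gives

$$\operatorname{tr}(R\,\mathbb Eb^2)\le\tfrac12\,\mathbb E\operatorname{tr}\big[(b-b')^2(b^2+b'^2)\big].$$

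Let $(\lambda_i,e_i)$ and $(\lambda_j',e_j')$ be the eigenpairs of $b$ and $b'$. The last trace equals

$$\sum_{i,j}(\lambda_i-\lambda_j')^2(\lambda_i^2+\lambda_j'^2)\langle e_i,e_j'\rangle^2\le\sum_{i,j}(\lambda_i^2-\lambda_j'^2)^2\langle e_i,e_j'\rangle^2=\|b^2-b'^2\|_F^2,$$

because the eigenvalues are nonnegative. Hence $\|R\|_F^2\le\mathbb E\|b^2\|_F^2-\|\mathbb Eb^2\|_F^2$. Adding the bound $\|R\|_F^2\le\|\mathbb Eb^2\|_F^2$ proves (6).

**Step 2: Iteration.** Put $\Lambda_j=\mathsf P_{js}\Lambda$ and $a_j=\|(\Lambda_j)_-\|_2$. The semigroup is self-adjoint and maps $\Psi\Psi^\top$ to an average of squares of no larger degree. So each $\Lambda_j$ satisfies the hypothesis of the lemma. Moreover, $\|\Lambda_j\|_p\le\|\Lambda\|_p$.

Let $B=(\Lambda_{j+1})_-$, $b=B^{1/2}$, $\Psi=\mathsf P_sb$ and $R=\mathsf P_sB-\Psi^2\succeq0$. Applying (6) pointwise and integrating gives $\|R\|_2\le a_{j+1}/\sqrt2$. Therefore

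$$a_{j+1}^2=-\langle\Lambda_j,\mathsf P_sB\rangle\le-\langle\Lambda_j,\Psi^2\rangle+a_ja_{j+1}/\sqrt2.$$

Split $\Psi=\Psi_\le+\Psi_>$ at Hermite degree $D$. Then $\langle\Lambda_j,\Psi_\le^2\rangle\ge0$ and $\|\Psi_>\|_2\le e^{-sD}\|b\|_2$. By (F1), both $\Psi$ and $\Psi_\le$ have $L^{1+e^{2s}}$ norm at most $\|b\|_2$.

Now $\Psi^2-\Psi_\le^2=\Psi_>\Psi+\Psi_\le\Psi_>$ and $\frac1p+\frac12+\frac1{1+e^{2s}}=1$. Hölder's inequality yields

$$-\langle\Lambda_j,\Psi^2\rangle\le2e^{-sD}\|\Lambda\|_p\|b\|_2^2\le2\sqrt r\,e^{-sD}\|\Lambda\|_p\,a_{j+1}.$$

Thus $a_{j+1}\le a_j/\sqrt2+2\sqrt r\,e^{-sD}\|\Lambda\|_p$. Iterate, using $a_0\le\|\Lambda\|_p$ and $2/(1-2^{-1/2})<7$. ∎

### B.2 Proof of Lemma 4.3

For fixed $u$, write $\psi_u(t)=\mathbb E[\psi(X')\mid u,t]$. This is the Gaussian conditional expectation of $\psi(X)$ given $Xu=t$, so it lies in the $j$-th chaos of $\mathbb R^n$.

Identify the chaos of $\mathbb R^{n\times d}$ with symmetric tensors in $(\mathbb R^n\otimes\mathbb R^d)^{\otimes j}$. Conditioning then acts as the projection $(I_n\otimes uu^\top)^{\otimes j}$. With $u'$ an independent copy of $u$,

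$$\mathbb E_u\|\psi_u\|_2^2\le\|\mathbb E(uu^\top)^{\otimes j}\|_F\,\|\psi\|_2^2=\big(\mathbb E\langle u,u'\rangle^{2j}\big)^{1/2}\|\psi\|_2^2\le(j/d)^{j/2}\|\psi\|_2^2.\tag{7}$$

The last step uses $\mathbb E\langle u,u'\rangle^{2j}\le(2j-1)!!/d^j$.

It remains to pass from Gaussian measure to $\nu^{\otimes n}$. Let $h_a$ be the orthonormal Hermite polynomials and $h_\alpha(t)=\prod_ih_{\alpha_i}(t_i)$. The three-term recurrence gives $|h_a|\le(M+1)^a$ on $[-M,M]$. So the Gram matrix of $\{h_\alpha:|\alpha|=j\}$ under $\nu^{\otimes n}$ has entries bounded by $(M+1)^{2j}$.

Fix $\alpha$. Since $\int h_a\,d\nu=0$ for $1\le a<k$, the entry $(\alpha,\alpha')$ vanishes unless each $\alpha_i'$ outside the support of $\alpha$ is zero or at least $k$. There are at most $j/k$ such nonzero coordinates, so at most $(n+1)^{j/k}$ choices for their set. Given that set, $\alpha'$ is supported on at most $2j$ known coordinates, which leaves at most $\binom{3j-1}{j}\le8^j$ choices.

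Bounding the spectral norm of this symmetric matrix by its largest absolute row sum gives

$$\int\psi_u^2\,d\nu^{\otimes n}\le\big(8(M+1)^2(n+1)^{1/k}\big)^j\|\psi_u\|_2^2.$$

Combine this with (7). ∎

### B.3 Proof of Proposition 4.1

**Step 1: Normalizing the lift.** Intersect $\mathcal K$ with the constraints $\|Z\|_F\le A\sqrt n$ and $|z|\le An$. This preserves the relaxation and can only lower its value. The function $V(X)=\mathrm{val}_{\mathcal K}(X)$ is now $A/\sqrt n$-Lipschitz. Append a $1\times1$ block equal to $1$ to the lift. The new size $r_1$ may be taken to satisfy $n\le r_1\le r^3$.

For each of the finitely many $\theta=(u,t)$, choose $y_i\in\mathcal A$ attaining $f(t_i)$. Let $B_\theta\succeq0$ be a lift of $(yu^\top,\sum_i\phi(y_i))$, and put

$$F_\theta(X)=\Big(\langle X,yu^\top\rangle-\sum_i\phi(y_i)\Big)\Big/n.$$

We rescale in the manner of [21]. Restrict the $B_\theta$ to the span of their ranges, and choose a convex combination $\bar B=\sum_\theta\lambda_\theta B_\theta$ of maximum determinant. First-order optimality gives $\operatorname{tr}(\bar B^{-1}B_\theta)\le r_1$. After conjugating by $\bar B^{-1/2}$,

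$$\sum_\theta\lambda_\theta B_\theta=I,\qquad\|B_\theta\|_F\le r_1,$$

and the last diagonal entry of each $B_\theta$ is still $1$. Any positive semidefinite affine combination of the $B_\theta$ lifts a point of $\mathcal K$.

**Step 2: A calibrated matrix.** Set

$$J=\lceil10\log r_1\rceil,\qquad s=\tau/J,\qquad D=\lceil J/s\rceil,\qquad p=2\coth s\le3/s,$$

and $\xi=8(M+1)^2(n+1)^{1/k}\sqrt{2D/d}$. As $M\ge1$, we have $p\xi\le CM^2J^2\tau^{-3/2}n^{1/k}d^{-1/2}$. Hence (5) ensures that $p\xi\le1/4$.

Let $L_\theta$ be the polynomial of degree at most $2D$ with $\langle L_\theta,\psi\rangle=\mathbb E[\psi(X')\mid\theta]$ for all $\psi$ of degree at most $2D$. Define $\Lambda=\mathbb E_\theta[L_\theta B_\theta]$. If $\deg\Psi\le D$, then

$$\langle\Lambda,\Psi\Psi^\top\rangle=\mathbb E\operatorname{tr}\big(B_\theta\Psi(X')\Psi(X')^\top\big)\ge0.$$

Apply Lemma 4.3 and Cauchy–Schwarz entrywise. The $j$-th chaos component of $\Lambda$ has $L^2$ norm at most $r_1\xi^{j/2}$. By (F1),

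$$\|\Lambda\|_p\le r_1\sum_{j\ge0}(p\xi)^{j/2}\le2r_1.$$

In the same way, $\|\mathbb E_\theta L_\theta\|_2\le2$. Lemma 4.2 now shows that the positive function

$$\delta(X)=\|(\mathsf P_\tau\Lambda(X))_-\|_F+r_1^{-2}$$

satisfies $\|\delta\|_2\le4r_1^{-2}\le n^{-1/2}$.

**Step 3: A feasible point.** The matrix $\mathsf P_\tau\Lambda(X)+\delta(X)I$ is positive definite. It is a linear combination of the $B_\theta$ whose coefficients sum to

$$w(X)=\mathbb E_\theta\mathsf P_\tau L_\theta(X)+\delta(X).$$

This sum is also its last diagonal entry, so $w(X)>0$. Dividing by $w(X)$ gives the lift of a feasible point. Therefore

$$w(X)V(X)\ge\mathbb E_\theta\big[\mathsf P_\tau L_\theta(X)F_\theta(X)\big]+\delta(X)\sum_\theta\lambda_\theta F_\theta(X).$$

Take expectations over Gaussian $X$. Since $F_\theta$ is affine, the first term on the right has mean

$$\mathbb E\big[e^{-\tau}y_1t_1-\phi(y_1)\big]\ge\int f\,d\nu-A\tau.$$

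The second has mean at least $-2A\|\delta\|_2$. On the left, $\mathbb Ew=1+\mathbb E\delta$ and $\|w\|_2\le3$, so (F2) gives $|\operatorname{Cov}(w,V)|\le3A/\sqrt n$. Using $|\int f\,d\nu|\le2A$, we obtain

$$\mathbb EV\ge\int f\,d\nu-A\tau-CA/\sqrt n.$$

Part 1 follows from (F2) with $z=\sqrt d$.

**Step 4: Max-Cut.** Given a Max-Cut relaxation $\mathcal K$, let $\mathcal K'$ consist of the pairs $(Z,0)$ such that

$$\begin{pmatrix}Y&Z\\Z^\top&U\end{pmatrix}\succeq0\quad\text{for some }Y\in\mathcal K\text{ and some }U\text{ with }\operatorname{tr}U=1.$$

This is a relaxation of $f=|\cdot|$ of size at most $r+n+d$. Factor the block matrix as $Y=FF^\top$, $U=WW^\top$ and $Z=FW^\top$. Since $\|W\|_F=1$,

$$\langle X,Z\rangle=\langle XW,HF\rangle\le\|X\|_{\rm op}\sqrt{\langle H,Y\rangle}.$$

Apply Part 1 to $\mathcal K'$, decreasing $c$ if needed, and bound $\|X\|_{\rm op}$ by (F2). This proves Part 2. ∎

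## Appendix C: Proofs of Section 2

### C.1 Proof of Theorem 2.2

**Step 1: The point $Y^0$.** Let $H_0\preceq H$ be the projection onto the span of $g_2,\dots,g_d$. Let $Y^0$ be the maximizer of $\langle H_0,\cdot\rangle$ over $\mathcal K$ with least Frobenius norm. It is independent of $y^\star$.

Apply Proposition 4.1(2) in dimension $d-1$, with the law $\nu_\eta$ of (4) and

$$k=6,\qquad M=\sqrt{3/\eta},\qquad\tau=\eta=C_0\big(n\log^{12}r/d^3\big)^{1/15}.$$

The right side of (5) is of order $\eta^{5/4}(d^3/n)^{1/12}=C_0^{5/4}\log r$. So (5) holds for a large constant $C_0$. Since

$$\int|t|\,d\nu_\eta\ge(1-\eta^2/2)\sqrt{1-\eta}\ge1-\eta,$$

Part 1 follows.

**Step 2: Two estimates for quadratic forms.** Let $x$ be a fresh sample and $N$ a symmetric matrix. Given its label, $x$ is Gaussian with mean $\pm\mu=\pm\sqrt{1-\sigma^2}\,e_1$ and covariance $\Sigma=\operatorname{diag}(\sigma^2,1,\dots,1)$. The conditional variance of $x^\top Nx$ is

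$$2\|\Sigma^{1/2}N\Sigma^{1/2}\|_F^2+4\|\Sigma^{1/2}N\mu\|^2\ge2\sigma^2\|N\|_F^2.$$

To check this, note that $N_{11}^2$ has coefficient $2\sigma^4+4\sigma^2(1-\sigma^2)\ge2\sigma^2$, while every other squared entry has coefficient $2$. By (F1),

$$\mathbb E|x^\top Nx-1|\ge c\sigma\|N\|_F.\tag{8}$$

Next define

$$\mathcal E=\sup_{N\succeq0,\ \operatorname{tr}N\le2}\Big\{\mathbb E|x^\top Nx-1|-\frac1n\sum_i|x_i^\top Nx_i-1|\Big\}.$$

Let $\epsilon_i$ be independent random signs. Symmetrization, the contraction principle [22] and (F3) give

$$\mathbb E\,\mathcal E\le4\,\mathbb E\Big\|\frac1n\sum_i\epsilon_ix_ix_i^\top\Big\|_{\rm op}\le8\,\mathbb E\|\widehat\Sigma-I\|_{\rm op}+4n^{-1/2}\le C\Delta.$$

With probability $1-o(1)$, therefore, $\mathcal E\le\sqrt\Delta$ and $\|\widehat\Sigma-I\|_{\rm op}\le1/2$. We work on this event.

**Step 3: Near-optimal points are diffuse.** Suppose that $Y\in\mathcal S_2$ has $\langle H,Y\rangle\ge(1-\varepsilon)n$, where $\varepsilon=C\Delta\le1$. Write $Y=FF^\top$, $HF=XW$ and $N=WW^\top$. Then

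$$\|F-XW\|_F^2\le\varepsilon n,\qquad\operatorname{tr}N\le2\langle H,Y\rangle/n\le2.$$

The rows of $F$ are unit vectors, so $\frac1n\sum_i(\|W^\top x_i\|-1)^2\le\varepsilon$. By Cauchy–Schwarz,

$$\frac1n\sum_i|x_i^\top Nx_i-1|\le2\sqrt\varepsilon+\varepsilon.$$

Together with (8), this gives $\|N\|_F\le C\sqrt\Delta/\sigma$. Hence

$$\|Y\|_F\le\|XNX^\top\|_F+2\|F\|_F\|F-HF\|_F\le\tfrac32n\|N\|_F+2n\sqrt\varepsilon\le Cn\sqrt\Delta/\sigma.$$

Finally, $\mathbb E[\operatorname{sgn}\zeta_i\operatorname{sgn}\zeta_j]=\frac2\pi\arcsin Y_{ij}$, which is at most $|Y_{ij}|$ in absolute value. Thus $\mathbb E_\zeta\langle\operatorname{sgn}\zeta,y^\star\rangle^2\le n\|Y\|_F$, and Jensen's inequality gives the bound on $\mathcal R$. ∎

### C.2 Proof of Theorem 2.3

Take $\kappa$ from Lemma A.1 with $q=3$, and assume $\kappa\le1/2$. Let $Y=\tilde{\mathbb E}yy^\top$ be a maximizer. Put

$$v=(X^\top X)^{-1}X^\top y,\qquad t_i=\langle x_i,v\rangle=(Hy)_i,\qquad\varepsilon=1-\frac{\langle H,Y\rangle}n=\tilde{\mathbb E}\,\frac1n\sum_i(t_i-y_i)^2.$$

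Let $\vartheta$ be the sine of the angle between $Xe_1$ and $y^\star$. By (3), $\vartheta^2=O_{\mathbb P}(1/\mathrm{SNR})$. Comparing $Y$ with $y^\star y^{\star\top}$ gives $\varepsilon\le\vartheta^2$.

**Step 1: A sextic certificate.** Define

$$h(t)=(t^2-1)^2(6-t^2)=-t^6+8t^4-13t^2+6.$$

The maximum of $(t+1)^2(6-t^2)$ is $375/16<24$. So $24(t-1)^2-h(t)$ is nonnegative, and by (F4) it is a sum of squares of polynomials $\psi$ of degree at most three.

Substitute $t=y_it_i$. Modulo $y_i^2=1$, we have $\psi(y_it_i)^2=(y_i\psi(y_it_i))^2$, and $y_i\psi(y_it_i)$ has degree at most three in $y$. Consequently,

$$\tilde{\mathbb E}\,\frac1n\sum_ih(t_i)\le24\varepsilon.\tag{9}$$

**Step 2: Population moments.** Let $s=\|v\|^2$ and $\rho=(1-\sigma^2)v_1^2$. For a fresh sample $x$, the second, fourth and sixth moments of $\langle x,v\rangle$ are

$$s,\qquad3s^2-2\rho^2,\qquad15s^3-30s\rho^2+16\rho^3.$$

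Hence $\mathbb E_xh(\langle x,v\rangle)=\Gamma(s,\rho)$ for a fixed cubic polynomial $\Gamma$, and

$$\Gamma(1,\rho)=2(1-\rho)(1+\rho+8\rho^2).$$

Set $b=1/(1-\kappa)$. Each of $\rho$, $s-\rho$ and

$$b-s=b\|(I-H)y\|^2/n+v^\top(b\widehat\Sigma-I)v$$

is a sum of squares of linear forms. So $\tilde{\mathbb E}$ is nonnegative on any product of at most three of them. It follows that

$$0\le\tilde{\mathbb E}\,s^i\rho^j\le b^{i+j}\quad(i+j\le3),\qquad0\le\tilde{\mathbb E}\,(b-s)s^i\rho^j\le b^{i+j}\,\tilde{\mathbb E}(b-s)\quad(i+j\le2).$$

Also, $\tilde{\mathbb E}s\ge(1-\varepsilon)/(1+\kappa)$, so $\tilde{\mathbb E}(b-s)\le\varepsilon+C\kappa$.

Lemma A.1 and (9) give $\tilde{\mathbb E}\,\Gamma(s,\rho)\le24\varepsilon+C\kappa$. Replacing $s$ by $b$, and then $b$ by $1$, changes this pseudoexpectation by at most $C(\varepsilon+\kappa)$. Since $\tilde{\mathbb E}(b-\rho)(\rho+8\rho^2)\ge0$, we conclude that

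$$1-\tilde{\mathbb E}v_1^2\le\tilde{\mathbb E}(1-\rho)\le C(\varepsilon+\kappa).$$

**Step 3: Returning to the labels.** We have $\langle y,Xe_1\rangle/n=e_1^\top\widehat\Sigma v$ and $\|Xe_1\|^2\le(1+\kappa)n$. Let $\Pi$ and $\Pi^\star$ project onto the orthogonal complements of $Xe_1$ and $y^\star$. The triangle inequality for the seminorm $(\tilde{\mathbb E}(\cdot)^2)^{1/2}$ and Step 2 give $\langle Y,\Pi\rangle\le C(\varepsilon+\kappa)n$. As $\|\Pi-\Pi^\star\|_{\rm op}=\vartheta$,

$$1-\frac{\langle Y,y^\star y^{\star\top}\rangle}{n^2}=\frac{\langle Y,\Pi^\star\rangle}n\le\frac{2\langle Y,\Pi\rangle}n+2\vartheta^2\le C(\vartheta^2+\kappa).$$

For the rounding, apply $\frac2\pi\arcsin z\ge1-\sqrt{2(1-z)}$ to $z=Y_{ij}y_i^\star y_j^\star$ and average over $i,j$. This yields $\mathbb E_\zeta\langle\operatorname{sgn}\zeta,y^\star\rangle^2/n^2\ge1-C\sqrt{\vartheta^2+\kappa}$. ∎

## Appendix D: Proofs of Section 3

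### D.1 Proof of Theorem 3.2

**Lower bound.** We first find finitely supported laws that match $2q+1$ Gaussian moments and have $\int f\,d\nu$ arbitrarily close to, or above, $\omega_q(f)$.

Let $\mathcal M$ be the convex hull of the curve $(t,t^2,\dots,t^{2q+1})$, $t\in\mathbb R$. For $z\in\mathcal M$, let $\mathcal V(z)$ be the supremum of $\int f\,d\nu$ over finitely supported laws with moment vector $z$. This function is concave. It is finite because $|f(t)|\le A(1+|t|)$.

The Gaussian moment vector $z^0$ lies in the interior of $\mathcal M$. Otherwise, separation would give a nonzero nonnegative polynomial with nonpositive Gaussian mean. So $\mathcal V$ has a supergradient at $z^0$. This yields a polynomial $Q\ge f$ of degree at most $2q+1$ with $\mathbb EQ(g)=\mathcal V(z^0)$.

Since $Q(t)\ge-A(1+|t|)$ and $2q+1\ge3$, the coefficient of $t^{2q+1}$ vanishes. Hence $\mathcal V(z^0)\ge\omega_q(f)$, which provides the desired laws.

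Apply Proposition 4.1(1) to any such fixed law, with $k=2q+2$ and a fixed $\tau$. Condition (5) holds for large $d$. Letting $\tau$ and the approximation error tend to zero proves Part 1.

**Upper bound.** Use variables $u$ and $\chi_{ia}$, subject to

$$\|u\|^2=1,\qquad\chi_{ia}^2=\chi_{ia},\qquad\sum_a\chi_{ia}=1.$$

Let $\mathcal K$ consist of the pseudoexpectations, of degree $2q+2$, of the point with coordinates $Z_{ij}=\sum_aa\chi_{ia}u_j$ and $z=\sum_{i,a}\phi(a)\chi_{ia}$. This is a relaxation of $f$ of polynomial size.

Fix $Q\ge f$ of degree at most $2q$. By (F4), each $Q(t)-at+\phi(a)$ is a sum of squares. Substitute $t=\langle x_i,u\rangle$, multiply by $\chi_{ia}$, and sum over $i$ and $a$. The objective is then at most $\tilde{\mathbb E}\frac1n\sum_iQ(\langle x_i,u\rangle)$.

Write $Q$ as a difference of two nonnegative polynomials of degree at most $2q$. By Lemma A.1 and $\|u\|^2=1$, the last quantity is $\mathbb EQ(g)+O(\kappa)$, uniformly in $\tilde{\mathbb E}$. Take the infimum over $Q$. ∎

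### D.2 Proof of Lemma 3.3

Suppose that $Q\ge|t|$ has degree at most $2m$. Its coefficient $a$ of $t^{2m}$ is nonnegative. Let $\mathrm{He}_m$ be the monic Hermite polynomial. Quadrature is exact for $Q-a\,\mathrm{He}_m^2$, and $\mathrm{He}_m$ vanishes at the nodes. Hence

$$\mathbb EQ(g)=a\,m!+\int Q\,d\gamma_m\ge\beta_m.$$

Conversely, let $s_1,\dots,s_{m/2}>0$ be the squares of the positive nodes. Let $P$, of degree at most $m-1$, agree with $\sqrt s$ and its derivative at these points. The $m$-th derivative of $\sqrt s$ is negative, so the interpolation remainder formula gives $P(s)\ge\sqrt s$ for $s\ge0$. Thus $Q(t)=P(t^2)$ majorizes $|t|$ and equals it at the nodes. Quadrature is exact for $Q$, so $\mathbb EQ(g)=\beta_m$. ∎

### D.3 Proof of Theorem 3.1

**Lower bound.** By Lemma 3.3 and Appendix D.1 with $q=m$, for each $\varepsilon>0$ there is a finitely supported law that matches $2m+1$ Gaussian moments and has $\int|t|\,d\nu\ge\beta_m-\varepsilon$. Apply Proposition 4.1(2) with $k=2m+2$ and $\tau=\varepsilon$, and let $\varepsilon\to0$.

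**Upper bound.** Put $q=m-1$. Take $Q$ from Lemma 3.3 and $\kappa$ from Lemma A.1. Fix an integer $L\ge1$, and let $\tilde{\mathbb E}$ have degree $\ell=2(L+2)q$. Define $v$ and $t_i$ as in Appendix C.2, and set

$$S=y^\top Hy/n=\frac1n\sum_iy_it_i=v^\top\widehat\Sigma v,\qquad\mu_j=\tilde{\mathbb E}S^j.$$

We must bound $\mu_1$. We may assume $\mu_1\ge1/2$, because $\beta_m^2\ge(\mathbb E|g|)^2=2/\pi$.

Both $S$ and $1-S$ are sums of squares of linear forms. Thus $\tilde{\mathbb E}S^j(S-a)^2\ge0$ for all real $a$, and $\tilde{\mathbb E}S^j(1-S)\ge0$, within the available degree. The ratios $\lambda_j=\mu_{j+1}/\mu_j$, for $0\le j\le Lq$, are therefore well defined, nondecreasing and contained in $[\mu_1,1]$.

By pigeonhole, some $j\in\{0,q,\dots,(L-1)q\}$ has $\lambda_{j+q}-\lambda_j\le1/L$. Define

$$\tilde{\mathbb E}'[\,\cdot\,]=\tilde{\mathbb E}[S^j\,\cdot\,]/\mu_j,\qquad\rho=\sqrt{\lambda_j}.$$

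Then $\tilde{\mathbb E}'$ is a pseudoexpectation of degree at least $4q$. It satisfies $\tilde{\mathbb E}'S=\rho^2$ and $\tilde{\mathbb E}'S^i=\rho^{2i}+O(1/L)$ for $i\le q$.

The forms $S-(1-\kappa)\|v\|^2$ and $(1+\kappa)\|v\|^2-S$ are sums of squares. So $\tilde{\mathbb E}'\|v\|^{2i}=\rho^{2i}+O(1/L+\kappa)$, and Lemma A.1 gives

$$\tilde{\mathbb E}'\,\frac1n\sum_{l=1}^nt_l^{2i}=(2i-1)!!\,\rho^{2i}+O(1/L+\kappa),\qquad i\le q.$$

Finally, $\rho\,Q(t/\rho)-t$ is a sum of squares by (F4). Substitute $t=y_lt_l$, use that $Q$ is even, and average over $l$:

$$\rho^2=\tilde{\mathbb E}'S\le\rho\,\tilde{\mathbb E}'\,\frac1n\sum_lQ(t_l/\rho)=\rho\big(\beta_m+O(1/L+\kappa)\big).$$

Therefore $\mu_1\le\rho^2\le\beta_m^2+O(1/L+\kappa)$, with constants depending only on $m$. Choose $L$ large. ∎

## References

1. D. Davis, M. Díaz and K. Wang. Clustering a mixture of Gaussians with unknown covariance. arXiv:2110.01602, 2021.
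2. M. Ghosh, F. G. Jeronimo, C. Jones, A. Potechin and G. Rajendran. Sum-of-squares lower bounds for Sherrington–Kirkpatrick via planted affine planes. FOCS, 2020.
3. C. Mao and A. S. Wein. Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081, 2021.
4. I. Diakonikolas, S. Karmalkar, S. Pang and A. Potechin. Sum-of-squares lower bounds for non-Gaussian component analysis. arXiv:2410.21426, 2024.
5. I. Zadik, M. J. Song, A. S. Wein and J. Bruna. Lattice-based methods surpass sum-of-squares in clustering. COLT, 2022.
6. I. Diakonikolas and D. M. Kane. Non-Gaussian component analysis via lattice basis reduction. COLT, 2022.
7. J. R. Lee, P. Raghavendra and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. STOC, 2015.
8. P. K. Kothari and A. D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.
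9. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578, 2026.
10. OpenAI. Exponential PSD rank of positively shifted matching matrices. Preprint, github.com/openai/math, 2026.
11. B. Barak, S. B. Hopkins, J. Kelner, P. K. Kothari, A. Moitra and A. Potechin. A nearly tight sum-of-squares lower bound for the planted clique problem. FOCS, 2016.
12. S. B. Hopkins, P. K. Kothari, A. Potechin, P. Raghavendra, T. Schramm and D. Steurer. The power of sum-of-squares for detecting hidden structures. FOCS, 2017.
13. J. Brown-Cohen and P. Raghavendra. Extended formulation lower bounds for refuting random CSPs. arXiv:1911.02911, 2019.
14. I. Diakonikolas, D. M. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.
15. A. S. Bandeira, D. Kunisky and A. S. Wein. Computational hardness of certifying bounds on constrained PCA problems. ITCS, 2020.
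16. B. Barak, F. Brandão, A. Harrow, J. Kelner, D. Steurer and Y. Zhou. Hypercontractivity, sum-of-squares proofs, and their applications. STOC, 2012.
17. R. Bojanic and R. DeVore. On polynomials of best one sided approximation. *L'Enseignement Mathématique* 12, 1966.
18. M. X. Goemans and D. P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM* 42, 1995.
19. S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
20. R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027, 2010.
21. J. Briët, D. Dadush and S. Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. *Mathematical Programming* 153, 2015.
22. M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
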